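Claude

*Autonomous unpublished manuscript*

*Article*

# The Three-Quarter Dimension Threshold for Uniform Approximation by Iterated Multivariate Neural Networks (MNNs) of Bounded Width

**Abstract:** We study deep networks whose layers map $\mathbb R^s$ to itself, $s\ge4$, through a bounded number of neurons activated by the parameterized half-hyperbolic tangent or by ReLU. If a compact set $X\subset\mathbb R^s$ has Hausdorff dimension less than $\lfloor 3s/4\rfloor-1$, a width depending only on $s$ suffices to approximate every continuous map $X\to\mathbb R^s$ uniformly. On some compact set of dimension at most $\lceil 3s/4\rceil$, there is a continuous map for which no fixed width suffices. In residual form, the positive result uses one-neuron layers and a single larger layer, which is independent of the set, the target and the accuracy. Consequently, for $d_x\ge2$, state dimension $\max\{d_y,\lceil 4(d_x+1)/3\rceil\}$ suffices for continuous maps from compact subsets of $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$. With one additional coordinate, all half-hyperbolic tangent layers can be taken equal.

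**Keywords:** iterated approximation; multi-layer approximation; parameterized half-hyperbolic tangent function; residual networks; minimum width; Hausdorff dimension

**MSC:** 41A30; 41A63; 57R42; 68T07

## 1. Introduction

Networks with one hidden layer approximate every continuous function on a compact set [2,3], but their number of neurons must grow with the accuracy. The same holds for neural network operators and their iterates [4]. In [1], Karateke obtained Jackson-type estimates for complex-valued operators activated by the parameterized half-hyperbolic tangent. That paper also advocates multi-layer architectures and recalls Ismailov's results on networks with few neurons [5], which use specially constructed activations. Its estimates leave open whether depth can replace neurons for an ordinary activation.

The architecture in [1] is built from layers

$$N(x)=\sum_{i=1}^{n}a_i\,\sigma(\langle w_i,x\rangle+\omega_i),\qquad x,a_i,w_i\in\mathbb R^s,\quad \omega_i\in\mathbb R. \tag{1}$$

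We call $n$ the *width* and $s$ the *state dimension*. A *residual layer* is a map $x\mapsto x+N(x)$. A *deep MNN* is a finite composition of layers, and the *iterated MNN* of [1] is $N^{(m)}=N\circ\dots\circ N$.

Lin and Jegelka [6] showed that residual layers of width one suffice for approximation in $L^1$. For uniform approximation of maps $\mathbb R^{d_x}\to\mathbb R^{d_y}$, two methods are available. Hanin and Sellke [7] store the input beside the output, using $d_x+d_y$ coordinates. Hwang [8] approximates the target by an embedding, using $\max\{2d_x+1,d_y\}$ coordinates. For residual layers of width one, Zhou, Zhou and Yang [9] obtained the state dimension

$$\min\{d_x+d_y,\ \max\{2d_x+1,d_y\}\}. \tag{2}$$

In the other direction, Chu and Weinkove [10] extended a covering argument of [8]. They proved that fully connected networks with a monotone activation need $2d$ coordinates for maps $\mathbb R^d\to\mathbb R^d$ when $d\in\{2,3,4,7,8\}$. Restrictions on narrow residual networks in certain parameter regimes appear in [11].

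The embedding method stops when the data have dimension $s/2$, since an injective map cannot approximate a transverse crossing. We show that for layers of bounded width the limit is instead $3s/4$, up to an additive constant. Below this threshold, depth replaces width on every compact set (Theorem 4). At dimension $\lceil 3s/4\rceil$, it fails to do so on some compact set (Theorem 5). In particular, one fixed layer of bounded width lowers the term $2d_x+1$ in (2) to $\lceil 4(d_x+1)/3\rceil$.

The threshold has a simple origin. A generic map of a $d$-dimensional set into $\mathbb R^s$ has a double set of dimension $2d-s$. We show that this double set, rather than the data set, is what must have dimension below $s/2$.

Several ingredients are borrowed. Shrinking onto a cone over the double set is the engulfing idea of Stallings [12]. The lower bound uses a parity argument in the tradition of van Kampen [13], and bounds crossings by Betti numbers, as in generalized Heawood inequalities [14]. Approximation of flows by residual layers is standard [15]. Finite alphabets of flows and repetition of a single block were studied in [16–18], and storing a program in an expanding orbit is a familiar device.

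Section 2 collects background. Section 3 constructs the fixed layer. Section 4 contains the approximation theorems, and Section 5 discusses their limitations.

## 2. Preliminaries

Throughout, $s\ge4$, and $\sigma$ is either $\mathrm{ReLU}(t)=\max\{t,0\}$ or

$$\psi(t)=\frac{1-qe^{-\beta t}}{1+qe^{-\beta t}}=\tanh\frac{\beta t-\ln q}{2},\qquad q,\beta>0.$$

The parameters $q,\beta$ can be absorbed into the weights and thresholds, so all results also cover trainable $q,\beta$. We use two properties.

- **(P1)** On a closed ball, every smooth map can be approximated by layers (1), of unrestricted width, with an error that is small in both supremum norm and Lipschitz constant. For $\psi$, this follows from [19] (Theorem 4.1). For ReLU, replace $\psi$ by a fine piecewise linear interpolant.
- **(P2)** A univariate polynomial of degree $p$ is a locally uniform limit of sums of $p+1$ $\psi$-neurons. To see this, choose $\omega$ at which neither $\psi$ nor any of its derivatives vanishes, and take divided differences of $\psi(\omega+jht)$, $0\le j\le p$.

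By (P2), or by $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, a residual layer of width $n$ is a locally uniform limit of layers (1) of width $n+2s$. We freely use the continuity of composition under locally uniform convergence.

Let $\mathrm{Diff}$ denote the group of orientation-preserving smooth diffeomorphisms of $\mathbb R^s$. Star-shaped sets are star-shaped about $0$, and $\mathcal H^d$ denotes Hausdorff measure.

**Theorem 1** ([20], Theorem 3.1.1). *Let $Y\subset\mathbb R^s$ be a compact polyhedron of dimension less than $s$. Every continuous $f:Y\to\mathbb R^s$ is a uniform limit on $Y$ of orientation-preserving local diffeomorphisms defined near $Y$.*

This is holonomic approximation applied, after smoothing $f$, to the formal $1$-jet $(f,I)$. It gives a $C^0$-small diffeotopy with end map $h$, and a map $\tilde f$ near $h(Y)$ with $\tilde f\approx f$ and $D\tilde f\approx I$. The required map is $\tilde f\circ h$.

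**Theorem 2** ([21], Chapter 8). *An orientation-preserving smooth embedding $\iota$ of an open star-shaped subset of $\mathbb R^s$ into $\mathbb R^s$ agrees, on any prescribed compact subset, with the time-one map of a compactly supported smooth time-dependent vector field.*

This follows from isotopy extension, using $(\iota(tx)-\iota(0))/t$ and the connectedness of the orientation-preserving affine group.

**Theorem 3** ([22]; [23], Chapters 8 and 9). *In a family of sets definable in the real exponential field, the total Betti numbers over $\mathbb F_2$ are uniformly bounded.*

Call a subset of a manifold *$k$-thin* if it lies in a countable union of smooth images of manifolds of dimension at most $k$. For $k<0$, this means that it is empty.

**Remark 1.** (i) Consider smooth maps into $\mathbb R^p$ that depend affinely on a finite-dimensional parameter. Suppose that, for any $r$ distinct points, the $r-1$ differences of their images depend surjectively on the parameter. By parametric transversality, for almost every parameter, the $r$-tuples of distinct points of a given $k$-thin set with a common image form an $(rk-(r-1)p)$-thin set.

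(ii) A compact $k$-thin set has covering dimension at most $k$. Hence, a map from it to a finite simplicial complex can be moved into the $k$-skeleton, each value remaining in its smallest closed simplex ([24], Chapters VI and VII).

## 3. A Universal MNN Layer

Put $D=\lfloor 3s/4\rfloor-1$ and $k=\lfloor s/2\rfloor-1$. Then

$$2k+2\le s,\qquad 2D-s+1\le k,\qquad 4D<3s. \tag{3}$$

The first lemma is a version of the embedding method of [8].

**Lemma 1.** *If $A\subset\mathbb R^s$ is compact and $k$-thin, then $\mathrm{Diff}$ is dense in $C(A,\mathbb R^s)$.*

**Proof.** It suffices to approximate a smooth map $h$. Put $a(x)=x+\Lambda x$ and $b(x)=h(x)+\Lambda'x$, with small generic matrices $\Lambda,\Lambda'$. Since $2k<s-1$, Remark 1(i) shows that each map

$$(b_1,\dots,b_{i-1},a_{i+1},\dots,a_s)$$

is injective on $A$. Thus, on $A$, the difference $b_i-a_i$ is a continuous function $u_i$ of these $s-1$ coordinates. Extend $u_i$ continuously to $\mathbb R^{s-1}$.

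Apply $a$, and then, for $i=1,\dots,s$, add $u_i$ of the other coordinates to coordinate $i$. The resulting map equals $b$ on $A$. Smoothing the $u_i$ gives an approximation in $\mathrm{Diff}$. $\square$

We next build a model for overlapping sheets. Let $\nu=3(s+1)$, and let $P$ consist of the matrices

$$M=\sum_{v\in S}vv^{\mathsf T},$$

where $S$ is a possibly empty set of nonzero vectors in $[0,1]^\nu$ with pairwise disjoint supports. The matrix determines this set:

$$S(M)=\{Me_i/\sqrt{M_{ii}}:\ M_{ii}>0\}. \tag{4}$$

The set $P$ is compact and semialgebraic. Triangulate it with mesh less than $1/10$ in the maximum-entry norm. Since $2k<s$, its $k$-skeleton $P_k$ has an embedding $e$ onto a $k$-dimensional polyhedron $L\subset\mathbb R^s$. Extend $e^{-1}$ to a continuous map $R:\mathcal V\to P_k$ on an open neighborhood of $L$. Define

$$\mathcal W=\{(y,v):y\in\mathcal V,\ v\in S(R(y))\},\qquad \pi(y,v)=y.$$

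By (4), $\pi$ maps the open set $\{v_i>0\}$ homeomorphically onto $\{R_{ii}>0\}$. These charts make $\mathcal W$ an oriented smooth $s$-manifold and $\pi$ a local diffeomorphism. For small $\eta\ge0$, the sets

$$\mathcal W_\eta=\{(y,v)\in\mathcal W:\operatorname{dist}(y,L)\le\eta,\ \|v\|_\infty\ge1/2\}$$

are compact, and $\mathcal W_0$ is $k$-thin.

Choose a smooth injection $w$ of $\mathcal W$ into a Euclidean space, and put $j=\pi+\Lambda w$ with $\Lambda$ small and generic. By Remark 1(i), $j$ is injective on $\mathcal W_0$. It also has positive Jacobian there. It therefore embeds a neighborhood of $\mathcal W_0$, preserving orientation. Fix $\eta>0$ such that this neighborhood contains $\mathcal W_\eta$.

**Definition 1.** Put $Q=j(\mathcal W_\eta)$. Let $g:\mathbb R^s\to\mathbb R^s$ be a smooth map equal to $\pi\circ j^{-1}$ near $Q$.

The pair $(g,Q)$ depends only on $s$, and $\det Dg>0$ on $Q$.

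**Proposition 1.** *Let $\Phi$ be an orientation-preserving local diffeomorphism defined near a compact $k$-thin set $C\subset\mathbb R^s$. Suppose that $\Phi$ is at most three-to-one on $C$. Then there are $\phi\in\mathrm{Diff}$ and an orientation-preserving smooth embedding $\iota$ of a neighborhood of $C$ into $Q$ such that*

$$g\circ\iota=\phi\circ\Phi.$$

**Proof.** Every point of $\Phi(C)$ lies in an open ball over which $C$ is covered by at most three sheets, each mapped diffeomorphically onto the ball. Refine this cover of $\Phi(C)$ by $s+1$ finite families of pairwise disjoint open sets. For example, use the open vertex stars in the barycentric subdivision of a fine triangulation.

Number the sheets over each member of the refinement, and unite the sheets with the same number and family. This gives $\nu$ open sets covering $C$, on each of which $\Phi$ is injective. Choose continuous functions $\rho_i$ with values in $[0,1]$ and compact supports in these sets, such that $\max_i\rho_i=1$ near $C$.

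Write $\rho=(\rho_1,\dots,\rho_\nu)$. Distinct points with the same image under $\Phi$ have $\rho$-vectors with disjoint supports. Hence

$$\kappa(y)=\sum_{\Phi(x)=y}\rho(x)\rho(x)^{\mathsf T}$$

belongs to $P$. The map $\kappa$ is continuous, since each entry is a compactly supported function transported by an open embedding.

By Remark 1(ii), there is $\kappa':\Phi(C)\to P_k$ at distance less than $1/10$ from $\kappa$. Apply Lemma 1 to $e\circ\kappa'$. We obtain $\phi\in\mathrm{Diff}$ such that, for $y$ near $\Phi(C)$,

$$\operatorname{dist}(\phi(y),L)<\eta,\qquad \|R(\phi(y))-\kappa(y)\|_\infty<1/10.$$

For $x$ near $C$, put $M=R(\phi(\Phi(x)))$ and choose $i$ with $\rho_i(x)=1$. Column $i$ of $\kappa(\Phi(x))$ is $\rho(x)$. Therefore, $v(x)=Me_i/\sqrt{M_{ii}}$ satisfies

$$\|v(x)-\rho(x)\|_\infty<1/4. \tag{5}$$

It is the only member of $S(M)$ satisfying (5), because all other members have zero $i$-th coordinate. The same index $i$ gives (5) at nearby points, so $v$ is continuous.

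Thus, $x\mapsto(\phi(\Phi(x)),v(x))$ is a continuous lift of $\phi\circ\Phi$ into $\mathcal W_\eta$, and hence a local diffeomorphism. It is injective: if $x\ne x'$ and $\Phi(x)=\Phi(x')$, then $\|\rho(x)-\rho(x')\|_\infty=1$, so $v(x)\ne v(x')$ by (5). Its composition with $j$ is the required $\iota$. $\square$

**Proposition 2.** *Let $Y\subset\mathbb R^s$ be a compact star-shaped polyhedron of dimension at most $D$. Every $f\in C(Y,\mathbb R^s)$ is a uniform limit of maps $\phi_2\circ g\circ\phi_1$ with $\phi_1,\phi_2\in\mathrm{Diff}$ and $\phi_1(Y)\subset Q$.*

**Proof.** Approximate $f$ by a local diffeomorphism $\Phi$ as in Theorem 1, and add a small generic polynomial map of degree at most three. Such maps interpolate arbitrary values at four points. By Remark 1(i) and (3), $\Phi$ is now at most three-to-one on $Y$, and

$$Y_2=\{x\in Y:\Phi(x)=\Phi(x')\text{ for some }x'\in Y\setminus\{x\}\}$$

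is $(2D-s)$-thin. It is compact because $\Phi$ is locally injective. Consequently, the cone

$$C=\{0\}\cup\{tx:0\le t\le1,\ x\in Y_2\}\subset Y$$

is compact and $k$-thin. Proposition 1 gives $g\circ\iota=\phi\circ\Phi$ on an open $\delta$-neighborhood $O$ of $C$. This neighborhood is star-shaped.

We now shrink $Y$ into $O$ without moving its double points. Choose a compactly supported smooth function $a\ge0$ that vanishes near $C$ and equals $1$ on $Y\setminus O$. Let $\lambda_t$ be the flow of $E(x)=-a(x)x$. For $t\ge0$, it maps $Y$ into $Y$ and $O$ into $O$. Points of $Y$ contract exponentially while outside $O$, so $\lambda_T(Y)\subset O$ for some $T$.

There is a compactly supported smooth vector field $E'$ with

$$E'(\Phi(x))=D\Phi(x)E(x),\qquad x\in Y. \tag{6}$$

Indeed, near a point with exactly one preimage in $Y$, push $E$ forward from a neighborhood of that preimage. Near a point with several preimages in $Y$, use the zero field, since $E$ vanishes near all of them. Also use the zero field off $\Phi(Y)$. By compactness of $Y$, each choice satisfies (6) locally, and a partition of unity combines them.

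Let $\chi_t$ be the flow of $E'$. By (6), $\chi_T\circ\Phi=\Phi\circ\lambda_T$ on $Y$. Hence

$$\Phi=(\chi_T^{-1}\circ\phi^{-1})\circ g\circ(\iota\circ\lambda_T)\quad\text{on }Y.$$

By Theorem 2, $\iota$ agrees on $\lambda_T(Y)$ with an element of $\mathrm{Diff}$. $\square$

**Lemma 2.** *For either activation, there is a residual layer $G$ on $\mathbb R^s$ such that $g|_Q$ is a uniform limit of maps $G\circ\phi$, $\phi\in\mathrm{Diff}$.*

**Proof.** Take a closed ball $B$ containing $Q$ in its interior. The implicit function theorem and a cutoff give a smooth map $U(x,v)$, defined for small $v$, with $U(x,0)=0$ and

$$g(x+U(x,v))=g(x)+v,\qquad x\in Q.$$

We may take $U=0$ for $x$ outside a compact subset of the interior of $B$.

By (P1), choose $G$ such that $\zeta=G-g$ has supremum norm and Lipschitz constant at most $\theta$ on $B$. For small $\theta$, the contraction principle solves

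$$u(x)=U\bigl(x,-\zeta(x+u(x))\bigr),$$

with $u=0$ outside $B$. Since $D_xU(x,v)=O(|v|)$, the Lipschitz constant of $u$ is $O(\theta)$. Fix $\theta$ so that it is less than $1/2$. Then $G(x+u(x))=g(x)$ on $Q$, and the mollifications of $\mathrm{id}+u$ belong to $\mathrm{Diff}$. $\square$

## 4. Approximation Results

Call a compact set $X\subset\mathbb R^s$ *admissible* if $\mathcal H^D(X)=0$ or $X\subset\mathbb R^D\times\{0\}$, where $D=\lfloor 3s/4\rfloor-1$. In particular, every compact set of Hausdorff dimension less than $D$ is admissible.

**Theorem 4.** *Let $s\ge4$ and $\sigma\in\{\psi,\mathrm{ReLU}\}$. There is a residual layer $G$ such that, for every admissible $X$, every $f\in C(X,\mathbb R^s)$ is a uniform limit of maps*

$$R_2\circ G\circ R_1,$$

*where $R_1,R_2$ are compositions of invertible residual layers of width one. In particular, for some $n(s)$, compositions of layers (1) of width $n(s)$ are dense in $C(X,\mathbb R^s)$.*

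**Proof.** Extend $f$ continuously to $\mathbb R^s$. We first approximate it on $X$ by maps $\phi_2\circ G\circ\phi_1$ with $\phi_1,\phi_2\in\mathrm{Diff}$. If $X\subset\mathbb R^D\times\{0\}$, apply Proposition 2 and Lemma 2 to a $D$-cube containing $X$ and $0$.

Suppose instead that $\mathcal H^D(X)=0$, and fix $h>0$. The projection of $X$ onto each coordinate $D$-plane has measure zero. Thus, for almost every $b\in\mathbb R^s$, no point of $X$ has $D$ coordinates satisfying $x_i\in b_i+h\mathbb Z$. By compactness, this remains true when each $b_i+h\mathbb Z$ is replaced by a sufficiently small uniform neighborhood.

Choose continuous nondecreasing functions $\tau_i$, constant on each interval complementary to these neighborhoods, with $|\tau_i(t)-t|\le h$. The coordinatewise map $\tau$ sends $X$ into a finite union of $(D-1)$-dimensional boxes. The cone over this union is a star-shaped polyhedron of dimension at most $D$, to which Proposition 2 and Lemma 2 apply. Moreover, $\tau$ is a locally uniform limit of elements of $\mathrm{Diff}$, and $f\circ\tau\to f$ uniformly on $X$ as $h\to0$. This gives the desired approximation.

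By Theorem 2, each $\phi_i$ agrees on the relevant compact set with the time-one map of a vector field. Approximate this field by one that is piecewise constant in time and, by (P1), a finite sum of fields

$$a\,\sigma(\langle w,x\rangle+\omega). \tag{7}$$

Gronwall's inequality and the Lie–Trotter formula approximate $\phi_i$ by compositions of flows of the fields (7). Euler's method approximates these flows by compositions of residual layers of width one, which are invertible for small steps. $\square$

**Corollary 1.** *Let $d_x\ge2$ and $s=\max\{d_y,\lceil 4(d_x+1)/3\rceil\}$. The networks of Theorem 4, preceded by zero padding and followed by a coordinate projection, uniformly approximate every continuous map from a compact subset of $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$. If $d_y\ge4(d_x+1)/3$, then $s=d_y$ is the least possible state dimension with an affine output map.*

**Proof.** We have $d_x\le D$, so Theorem 4 applies. With state dimension less than $d_y$, the output of each network lies in an affine hyperplane. It therefore cannot approximate a map whose image contains the vertices of a nondegenerate $d_y$-simplex. $\square$

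For maps $\mathbb C^d\to\mathbb C^d$, this gives $\lceil(8d+4)/3\rceil$ real coordinates, whereas (2) gives $4d$.

We continue with the converse.

**Theorem 5.** *Let $s\ge4$. There are a compact set $X\subset\mathbb R^s$ with $\mathcal H^{\lceil 3s/4\rceil}(X)<\infty$ and a map $f\in C(X,\mathbb R^s)$ with the following property. For every $n$, there is $\varepsilon_n>0$ such that*

$$\sup_X|g_m\circ\dots\circ g_1-f|\ge\varepsilon_n$$

*for all $m$ and all plain or residual layers $g_t$ of width at most $n$, activated by $\psi$ or ReLU.*

It follows from a statement about arbitrary smooth factors.

**Proposition 3.** *For every $r\in\mathbb N$, there are a compact set $X_r\subset\mathbb R^s$ with $\mathcal H^{\lceil 3s/4\rceil}(X_r)<\infty$, a map $f\in C(X_r,\mathbb R^s)$ and $\varepsilon>0$ with the following property. If $g_1,\dots,g_m$ are smooth self-maps of $\mathbb R^s$ whose composition is within $\varepsilon$ of $f$ on $X_r$, then, for some $t$ and $y_0$, the set*

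$$\Delta=\{(y,y'):g_t(y)-g_t(y')=y_0\} \tag{8}$$

*satisfies $\dim H_*(\Delta;\mathbb F_2)\ge r$.*

**Proof.** Put $\mu=\lfloor s/4\rfloor$, so that $s-\mu=\lceil 3s/4\rceil$. All degrees and intersection numbers are taken modulo $2$.

*Step 1: A covering.* Let $p(\zeta)=\zeta^\ell-\ell\zeta$. Let $V_0\subset\mathbb C$ be the complement of its critical values, and put $\Omega_0=p^{-1}(V_0)$. The ordered pairs of distinct points of $\Omega_0$ with equal images form a surface $\Sigma$. It is obtained by deleting finitely many points from the projective curve

$$\frac{\zeta^\ell-\zeta'^{\,\ell}}{\zeta-\zeta'}=\ell\,\zeta_0^{\ell-1}.$$

The left side has distinct linear factors. Hence, the curve is smooth and connected, of genus $(\ell-2)(\ell-3)/2$. Take this genus to be at least $r$. Choose smooth simple closed curves $\gamma_i,\gamma'_j\subset\Sigma$, $1\le i,j\le r$, with $\gamma_i\cdot\gamma'_j=\delta_{ij}$. Perturb them so that the projections of $\gamma_i$ and $\gamma'_j$ to $V_0$ are transverse.

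Let $\mathbb T$ be the $(s-2)$-torus, with angles $\theta_3,\dots,\theta_s$. Since $\mathbb C\times\mathbb T$ embeds as an open subset of $\mathbb R^s$, we may regard

$$f=p\times\mathrm{id}:\ \Omega=\Omega_0\times\mathbb T\longrightarrow V=V_0\times\mathbb T$$

as a covering between open subsets of $\mathbb R^s$. Its off-diagonal fiber product $Z=\Sigma\times\mathbb T$ is connected. Let $\pi_1,\pi_2:Z\to\Omega$ be the projections, and put $\bar f=f\pi_1=f\pi_2$.

*Step 2: Four sheets.* Partition $\{1,\dots,s\}$ into sets $I_1,\dots,I_4$ of size at least $\mu$, with $1\in I_1$ and $2\in I_3$. Let $\mathbb T_l$ be the subtorus on which the angles indexed by $I_l$ vanish. For given $i,j$, the submanifolds

$$S_1=\gamma_i\times\mathbb T_1,\quad S_2=\Sigma\times\mathbb T_2,\quad S_3=\gamma'_j\times\mathbb T_3,\quad S_4=\Sigma\times\mathbb T_4$$

have codimensions $|I_1|,\dots,|I_4|$ in $Z$. The closed manifolds $A_i=S_1\cap S_2$ and $B_j=S_3\cap S_4$ satisfy $\#(A_i\cap B_j)\equiv\delta_{ij}$.

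Let $\mathcal A_i$ be a small closed tubular neighborhood of $\{(z,z):z\in A_i\}$ in $S_1\times S_2$. As $\bar f$ is locally injective, we can arrange that $\bar f(z_1)=\bar f(z_2)$ holds in $\mathcal A_i$ only on this core. Define $\mathcal B_j\subset S_3\times S_4$ likewise. Then $\dim(\mathcal A_i\times\mathcal B_j)=3s$.

Call $(z,z')\in A_i\times B_j$ a *crossing* if $\bar f(z)=\bar f(z')$. There are finitely many crossings. At each one, choose a small smooth chart $c:\mathbb R^s\to V$, centered at $\bar f(z)$, in which the four local sheets are the subspaces $\{v_{I_l}=0\}$. Put

$$J_l=\{v\in[-1,1]^s:v_{I_l}=0\}.$$

The lifts of $c$ identify $J_1\times\dots\times J_4$ with a *box* around $(z,z,z',z')$ in $\mathcal A_i\times\mathcal B_j$. Take these boxes disjoint.

*Step 3: Probes.* A *probe* consists of a chart $c$, two points $x,x'\in f^{-1}(c(0))$, and a continuous map $\xi:[-1,1]^s\to\mathbb R^s$. Write $c_x$ for the lift of $c$ centered at $x$. The probe *uses* the pairs of points

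$$c_x(\xi(u)),\qquad c_{x'}(\xi(u)-u). \tag{9}$$

Their $f$-values differ whenever $u\ne0$. The probe is *diagonal* if $x=x'$.

At a crossing, write $z=(x_1,x_2)$ and $z'=(x_3,x_4)$. For each $(l,l')\in\{(1,3),(2,4),(1,2)\}$, define a *linear probe* with chart $c$ and points $x_l,x_{l'}$. Its map $\xi(u)$ equals $0$ in the coordinates $I_l$, equals $u$ in the coordinates $I_{l'}$, and equals $u/2$ elsewhere.

We deform these probes while using only sets of dimension at most $s-\mu$. In a coordinate plane, put $e_3=-e_1-e_2$. Write $u=\sum_{h=1}^3\alpha_he_h$ with the median of the $\alpha_h$ equal to zero, and define

$$T(u)=\sum_{h=1}^3\max\{\alpha_h,0\}\,e_h.$$

This continuous map takes values in three rays, commutes with the exchange of the two coordinates, and satisfies $T(u)-T(-u)=u$.

Form $\mu$ coordinate planes by pairing indices from $I_l$ with indices from $I_{l'}$. Form $\mu$ further planes from unused indices. Let $\xi^o$ act by $T$ in all $2\mu$ planes and by $u/2$ in the remaining coordinates. Then $\xi^o(u)-u=\xi^o(-u)$. Deform $\xi$ linearly to $\xi^o$ in two stages.

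1. Keep the first $\mu$ planes fixed and change all other coordinates. Each of $\xi(u)$ and $\xi(u)-u$ retains $\mu$ zero coordinates.
2. Change the first $\mu$ planes. In each of the other $\mu$ planes, both vectors remain in three rays.

Both stages use sets of dimension at most $s-\mu$.

Next, permute the coordinates of the chart so that $\xi^o$ has a fixed standard form. By the symmetry of $T$, we may also make the chart orientation-preserving. Since $Z$ is connected, every resulting off-diagonal probe can be moved to one reference probe: shrink and linearize its chart, move it along the projection of a path in $Z$, and use the connectedness of $GL_s^+(\mathbb R)$. The image of $\xi^o$ has dimension $s-2\mu$. Hence, this deformation uses sets of dimension at most $s-2\mu+1\le s-\mu$.

*Step 4: The set and the tolerance.* Let $X_r$ consist of all points used in these finitely many deformations, together with all $\pi_1z,\pi_2z'$ for $(z,z')$ in some $\mathcal A_i$ or $\mathcal B_j$. This compact set is covered by finitely many smooth images of compact $(s-\mu)$-dimensional pieces.

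By compactness, choose $\varepsilon>0$ so that the following quantities exceed $2\varepsilon$:

- the distances between the $f$-values of the pairs (9), for $\|u\|_\infty=1$, throughout the deformations;
- $|\bar f(z)-\bar f(z')|$ on each $\partial\mathcal A_i$ and $\partial\mathcal B_j$;
- the diameter of the four $\bar f$-values outside the interiors of the boxes in $\mathcal A_i\times\mathcal B_j$;
- $|c(v)-c(v')|$ for each crossing chart and all $v,v'\in[-1,1]^s$ with $\|v-v'\|_\infty\ge1/4$.

Let $F_t=g_t\circ\dots\circ g_1$ and $F_0=\mathrm{id}$, and suppose that $|F_m-f|\le\varepsilon$ on $X_r$. Points identified by $F_t$ remain identified by $F_m$. Therefore,

$$F_t(x)=F_t(x'),\quad x,x'\in X_r\quad\Longrightarrow\quad |f(x)-f(x')|\le2\varepsilon. \tag{10}$$

The *value* of a probe at time $t$ is the degree at $0$ of

$$u\mapsto F_t(c_x(\xi(u)))-F_t(c_{x'}(\xi(u)-u))$$

on $[-1,1]^s$. By (10), this value is defined and constant along our deformations.

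For a diagonal probe with $\xi=\xi^o$, the displayed map is odd. By Borsuk's theorem, all our diagonal probes have value $1$ at every time. All our off-diagonal probes have a common value. It is $0$ at time $0$, since distinct lifts of a chart are disjoint. It is $1$ at time $m$, by linear homotopy to the odd map $c(\xi^o(u))-c(\xi^o(-u))$.

Choose $t$ at which this common value changes from $0$ to $1$. Put $F=F_{t-1}$ and $\Gamma(y,y')=g_t(y)-g_t(y')$.

*Step 5: An intersection count.* Write $\mathbf F(z,z')=(F\pi_1z,F\pi_2z')$, and define

$$\Psi_{ij}:\mathcal A_i\times\mathcal B_j\to\mathbb R^{3s},\qquad \Psi_{ij}(a,b)=\bigl(\mathbf F(a)-\mathbf F(b),\ \Gamma\mathbf F(a)\bigr).$$

At a zero, all four points have the same $F_t$-value. By (10), the zeros lie in the interiors of the boxes. In a box, the three components of $\Psi_{ij}$ are

$$Fc_{x_1}(v_1)-Fc_{x_3}(v_3),\quad Fc_{x_2}(v_2)-Fc_{x_4}(v_4),\quad F_tc_{x_1}(v_1)-F_tc_{x_2}(v_2). \tag{11}$$

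We claim that the degree on the box is the product of the values of the three linear probes, at times $t-1,t-1,t$. Let $\vartheta$ generate $H^s(\mathbb R^s,\mathbb R^s\setminus\{0\};\mathbb F_2)$. The component indexed by $(l,l')$ does not vanish on

$$U_{ll'}=\{\|v_l-v_{l'}\|_\infty>1/4\}.$$

The map $v_l-v_{l'}$ sends $J_l\times J_{l'}$ onto a rectangular parallelepiped. It has convex fibers and a linear section extending $u\mapsto(\xi(u),\xi(u)-u)$. Thus, $H^s(J_l\times J_{l'},U_{ll'};\mathbb F_2)$ is generated by $(v_l-v_{l'})^*\vartheta$. The corresponding component of (11) pulls $\vartheta$ back to this generator multiplied by the probe value.

The three sets $U_{ll'}$ cover the boundary of the box. Indeed, outside them all $v_l$ are within $3/4$ of one another, and each coordinate vanishes in one of them. Also, $(v_1-v_3,v_2-v_4,v_1-v_2)$ is a linear isomorphism on the span of the box. Taking the cup product of the three classes proves the claim.

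The third factor is always $1$. The first two are both $1$ exactly when $x_1=x_3$ and $x_2=x_4$, that is, when $z=z'$. Hence

$$\deg\Psi_{ij}\equiv\#(A_i\cap B_j)\equiv\delta_{ij}. \tag{12}$$

*Step 6: Homology.* Choose a small regular value $y_0$ of $\Gamma$ and of the restrictions of $\Gamma\mathbf F$ to all $\mathcal A_i$ and $\mathcal B_j$. Then $\Delta=\Gamma^{-1}(y_0)$ is an $s$-manifold. The preimages of $y_0$ in $\mathcal A_i$ and $\mathcal B_j$ avoid the boundaries. They are closed manifolds $A_i'$ and $B_j'$ whose dimensions sum to $s$, and $\mathbf F$ maps them into $\Delta$.

For small $y_0$, the degree of $\Psi_{ij}$ at $(0,y_0)$ is still given by (12). This degree is the intersection number of $\mathbf F|_{A_i'}$ and $\mathbf F|_{\mathcal B_j}$ in $\mathbb R^{2s}$. Since the latter map is transverse to $\Delta$, it equals the intersection number of $A_i'$ and $B_j'$ in $\Delta$. The $r$ classes $\mathbf F_*[A_i']$ are therefore linearly independent. $\square$

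**Proof of Theorem 5.** Proposition 3 is invariant under similarities of the source and target, which can be absorbed into $g_1$ and $g_m$. Place small copies of the $X_r$ in disjoint balls converging to $0$, with summable $\mathcal H^{\lceil 3s/4\rceil}$-measures. Scale the target on $X_r$ so that $|f|\le1/r$. Put $X=\{0\}\cup\bigcup_rX_r$ and $f(0)=0$.

For fixed $n$, consider layers activated by $\psi$ or by $\lambda^{-1}\ln(1+e^{\lambda t})$, $\lambda>0$. Their sets (8) form a family definable in the real exponential field. Choose $r$ larger than the bound in Theorem 3. Proposition 3 then gives a positive lower bound on the error, independent of the depth and all parameters. Letting $\lambda\to\infty$ gives the same bound for ReLU. $\square$

Finally, we return to the iterated MNN of [1].

**Theorem 6.** *For $s\ge4$, there is $n'(s)$ with the following property. For every admissible $X\subset\mathbb R^s$, every $f\in C(X,\mathbb R^s)$ and every $\varepsilon>0$, there are a $\psi$-layer $N$ on $\mathbb R^{s+1}$ of width $n'(s)$ and an integer $m$ such that the first $s$ coordinates of $N^{(m)}(x,0)$ are within $\varepsilon$ of $f(x)$ on $X$.*

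**Proof.** In the proof of Theorem 4, we may assume that $\langle w,a\rangle\ne0$ in (7). That field is then conjugate, by an orientation-preserving affine map, to a multiple of $\psi(x_1)e_1$. Such affine maps are products of flows of the fields $e_i$ and $x_je_i$. Thus, besides $G$, only the forward and backward flows of $s^2+s+1$ fixed fields are needed.

Apply Euler's method with a common step, and then (P2). We obtain an approximation

$$G_{i_m}\circ\dots\circ G_{i_1}$$

drawn from layers $G_1,\dots,G_K$ of the form (1), whose number and widths depend only on $s$.

Add $\Lambda(t-i)$ to every threshold of $G_i$, and sum the resulting maps over $i$. At $t=j$, each term with $i\ne j$ tends to a constant vector as $\Lambda\to\infty$. Subtract a polynomial in $t$, of degree less than $K$, that cancels these constants at $t=1,\dots,K$. This gives a map $H_\Lambda(x,t)$ with $H_\Lambda(\cdot,j)\to G_j$ locally uniformly. Fix a sufficiently large $\Lambda$.

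Let $p(t)=\Lambda'\prod_{i=1}^K(t-i)$. For any small $\delta>0$, a sufficiently large $\Lambda'$ gives

$$p([i-\delta,i+\delta])\supset[0,K+1],\qquad 1\le i\le K.$$

Choosing preimages backwards, we find $t_1,\dots,t_m$ with $t_{l+1}=p(t_l)$ and $|t_l-i_l|\le\delta$. For small $\delta$, the $m$-th iterate of

$$(x,t)\mapsto\bigl(H_\Lambda(x,t+t_1),\ p(t+t_1)-t_1\bigr)$$

therefore gives the required approximation at $(x,0)$. By (P2), this map is a locally uniform limit of $\psi$-layers whose width depends only on $s$. $\square$

## 5. Conclusions and Discussion

For half-hyperbolic tangent and ReLU layers on $\mathbb R^s$, $s\ge4$, Theorems 4 and 5 locate, within an additive gap of two, the Hausdorff dimension up to which depth can replace width on every compact set. The upper bound places a thin set containing all double points in one fixed model. The lower bound forces arbitrarily many independent intersections in the coincidence set of a single layer.

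We give no explicit value of $n(s)$ and no bound on the depth or the weights. Theorem 5 concerns a specially constructed set and maps into $\mathbb R^s$, so it does not show that the factor $4/3$ in Corollary 1 is optimal for boxes. For targets with few output coordinates and many inputs, including complex-valued functions of many variables, the bound $d_x+d_y$ in (2) remains smaller than ours. We do not determine the least state dimension for boxes when $d_y<4(d_x+1)/3$.

## Abbreviations

| Symbol | Description |
|---|---|
| $s,\ n,\ m$ | State dimension, width and depth |
| $\psi$ | Parameterized half-hyperbolic tangent |
| $N^{(m)}$ | Iterated MNN |
| $\mathrm{Diff}$ | Orientation-preserving diffeomorphisms of $\mathbb R^s$ |
| $\mathcal H^d$ | $d$-dimensional Hausdorff measure |
| $D$ | $\lfloor 3s/4\rfloor-1$ |
| $g,\ G$ | The fixed model map and its residual layer |
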